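# Decentralized Target Output Controllers: Existence and Convex Design for One Target, and for Several under Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target output controller regulates $z=Fx$ and is not required to stabilize the rest of the state. We study such controllers for discrete-time linear plants operated by several stations that do not communicate. For a single target and an arbitrary plant, a decentralized linear time-invariant controller exists exactly when the target is detectable from the stations that can influence it. Unstable fixed modes are no obstacle. The attainable noise-to-target responses are dense in an explicit affine set of functional observers. Minimizing a norm of the target response is therefore a convex problem without quadratic invariance, and under nondegenerate Gaussian noise linear controllers approach the least target variance possible for nonlinear ones. Inputs are not penalized, and these statements do not include internal stability. We then prove that internal stability costs nothing if there is no unstable fixed mode and further rank conditions hold across every cut of the stations. The results extend to $r$ targets under explicit rank conditions. In particular, for generic plants with more than $r$ states and more than $r$ inputs per station, stabilizing decentralized controllers approach the centralized optimal target performance. Without a rank condition, deciding existence is $\exists\mathbb R$-hard already for two targets.

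## I. Introduction

In a large network, often only a few linear functionals of the state need to be regulated. Fernando and Darouach [1] introduced target output controllers for this purpose. Zhang, Xu, Darouach and Fernando [2] expressed their existence through ranks of data matrices and gave an observer-based implementation. A separation principle for functional controllers and observers appears in [3], and the underlying problem of zeroing an output goes back to [4]. In these works one controller receives all measurements and drives all actuators.

Large networks are usually operated by several stations, each with its own sensors and actuators. Two obstacles then appear. The first concerns existence. Decentralized linear time-invariant (LTI) feedback cannot move the fixed modes of the plant [5]–[7]. The known remedies use time-varying feedback [8] or additional communication, and the decentralized servomechanism theory of [9] requires the fixed modes to be stable.

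The second obstacle concerns optimal design, where linear controllers can be suboptimal [10]. The main tractable classes, partial nestedness [11] and quadratic invariance [12], restrict the information structure. Quadratic invariance is even necessary for convexity under invertibility assumptions on the plant, although convex examples are known when those assumptions fail [13].

This paper shows that both obstacles depend on how many outputs are to be regulated. There are three main results.

1. **Existence.** For one target, a decentralized LTI target output controller exists if and only if the target is detectable from the stations connected to it. For $r$ targets the same holds when every cut of the stations has rank at least $r$. This cut condition cannot be weakened in terms of the transfer matrices. Without it, the problem is $\exists\mathbb R$-hard for $r=2$.

2. **Optimal design.** For one target, or for $r$ targets under a rank condition on Markov parameters, the attainable target responses are dense in an affine set. For nondegenerate Gaussian noise we compute the least target variance over all decentralized strategies and show that LTI controllers approach it. Inputs are not penalized, and internal stability is not imposed here.

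3. **Internal stability.** The same infimum is approached by internally stabilizing controllers under three further conditions. No fixed mode is unstable, every cut has rank at least $r$ at every unstable point, and every proper cut has normal rank at least $r+1$. All the assumptions hold generically when the state dimension and the number of inputs of each station exceed $r$.

The closest earlier result on optimal design is that of Asghari and Nayyar [14]. They attain the centralized cost when a station can reproduce the effect of other stations on the whole state and on the cost. Here the stations may act on different parts of the state.

Several ingredients come from earlier work. The splitting of an estimator into local terms is used by Speyer [15], and the identification of the regulated output with a prediction error is Åström's [16]. Identity (3) below is a projection of a system level constraint of [17]. Cut ranks occur in [6], [7] and in the network coding view of Park and Sahai [18]. We show that the local terms of an observer can all be cancelled by causal local feedback, and that one spare unit of cut rank suffices to stabilize the loop without changing the target response.

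Section II gives preliminaries. Section III treats existence, including tests on data. Section IV treats optimal design and Section V internal stability. Section VI gives examples, and Section VII concludes.

**Notations.** The shift variable is $s$. We write $M=O(s^{-d})$ if $s^dM$ is proper. The rank of a rational matrix is its normal rank. For $S\subseteq[k]=\{1,\dots,k\}$, the complement is $S^c$, and a subscript $S$ collects the blocks indexed by $S$. "Generic" means outside a proper algebraic subset.

## II. Preliminaries

Consider the plant

$$
\begin{aligned}
x(t+1)&=Ax(t)+\textstyle\sum_{i=1}^kB_iu_i(t)+w(t),\\
y_i(t)&=C_ix(t)+v_i(t),\qquad z(t)=Fx(t),
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^{p_i}$, $z\in\mathbb R^r$ and $m_i,p_i\ge1$. Let $B$ and $C$ collect the blocks $B_i$ and $C_i$, and let $p=\sum_ip_i$. Put $G=C(sI-A)^{-1}B$ and $G_0=F(sI-A)^{-1}B$, with blocks $G_{ji}$ and $G_{0i}$.

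Fix a rate $\gamma\in(0,1]$. A number $\lambda\in\mathbb C$ is *stable* if $|\lambda|<\gamma$ and *unstable* otherwise. A rational matrix is stable if it is proper and its poles are stable.

**Definition 1.** A *decentralized controller* consists of finite-dimensional causal LTI systems $u_i=K_i(s)y_i$, $i\in[k]$. It is a *decentralized target output controller* if, for $w=0$ and $v=0$, we have $\gamma^{-t}z(t)\to0$ for all initial states of the plant and the controllers. It is *internally stabilizing* if all closed-loop eigenvalues are stable.

With $K=\operatorname{diag}(K_i)$, the closed loop gives $z=H_Kw+\Psi_Kv$, where

$$
H_K=F(sI-A-BKC)^{-1},\qquad \Psi_K=H_KBK. \tag{2}
$$

We call $(H_K,\Psi_K)$ the *target response*.

Let $\mathcal K$ be the space of constant complex block-diagonal gains, and put $\Delta_\lambda(K)=\det(\lambda I-A-BKC)$. A *fixed mode* is a number $\lambda$ for which $\Delta_\lambda$ vanishes on $\mathcal K$, or equivalently on its real points. We need the Wang–Davison theorem in the following form.

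**Lemma 1** ([5], [6]). *There is a decentralized controller for which every unstable closed-loop eigenvalue is a fixed mode, and whose own state matrix has no fixed mode as an eigenvalue.*

*Proof.* A dynamic controller is a constant block-diagonal gain $J$ for the augmented plant $(\bar A,\bar B,\bar C)$, obtained by giving each station unit delays that it can both drive and measure. Nonzero fixed modes of this plant are fixed modes of (1).

Choose a controller with the least number of unstable closed-loop eigenvalues, counted with multiplicity. All nearby gains $J$ are also minimizers. Write $A_J=\bar A+\bar BJ\bar C$. For these gains every channel $\bar C_i(sI-A_J)^{-1}\bar B_i$ is stable, since otherwise an additional compensator at station $i$ would lower the count.

Factor $\det(sI-A_J)=\chi_-\chi_+$ into its monic stable and unstable parts. Differentiation in $J$ gives

$$
\frac{\delta\chi_-}{\chi_-}+\frac{\delta\chi_+}{\chi_+}=-\sum_i\operatorname{tr}\big(\delta J_i\,\bar C_i(sI-A_J)^{-1}\bar B_i\big).
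$$

The right side is stable, so $\delta\chi_+=0$. The roots of $\chi_+$ are thus eigenvalues for an open set of gains, and hence are fixed modes. A generic gain in this open set also has the second property. ∎

Define the affine set

$$
\mathcal O=\{(H,\Psi)\text{ stable and strictly proper}:\ H(sI-A)-\Psi C=F\}. \tag{3}
$$

Each element describes a functional observer $\hat z=HBu-\Psi y$ with error $z-\hat z=Hw+\Psi v$. The equation in (3) gives

$$
H=(F+\Psi C)(sI-A)^{-1},\qquad T:=HB=G_0+\Psi G. \tag{4}
$$

We write $T_i=HB_i$, and $\Psi_i$ for the block of $\Psi$ that multiplies $y_i$.

Let $\mathcal N$ be the unstable part of the unobservable subspace of $(A,C)$. The triple $(A,C,F)$ is *functionally detectable* if $F\mathcal N=0$. In that case choose $L$ so that $A_L=A+LC$ induces a stable map on $\mathbb R^n/\mathcal N$. The next lemma is standard; compare [19], [20].

**Lemma 2.** *The set $\mathcal O$ is nonempty if and only if $(A,C,F)$ is functionally detectable. Its elements are then*

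$$
H=(F+\Theta C)(sI-A_L)^{-1},\qquad \Psi=HL+\Theta, \tag{5}
$$

*with $\Theta$ stable and strictly proper. Moreover, any finite number of leading Markov parameters of $\Psi$ can be prescribed.*

*Proof.* If $(H,\Psi)\in\mathcal O$ and $x\in\mathcal N$, then $Hx=F(sI-A)^{-1}x$ by (4). This function is strictly proper and has neither stable nor unstable poles. Hence it vanishes, and $Fx=0$.

Conversely, if $F\mathcal N=0$, then $F(sI-A_L)^{-1}$ and $C(sI-A_L)^{-1}$ are stable. The substitution $\Theta=\Psi-HL$ turns (3) into (5). Finally,

$$
\Psi=F(sI-A_L)^{-1}L+\Theta\big(I+C(sI-A_L)^{-1}L\big).
$$

The last factor has a proper inverse, so a polynomial $\Theta$ in $s^{-1}$ matches any finite list of Markov parameters. ∎

We also use the elementary identity

$$
\max_X\operatorname{rk}(M+XN)=\min\Big\{r,\ \operatorname{rk}\begin{pmatrix}M\\N\end{pmatrix}\Big\}, \tag{6}
$$

valid for constant matrices when $M$ has $r$ rows. The maximum is attained for generic $X$.

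## III. Existence of Decentralized Target Output Controllers

### A. Target Responses as Functional Observers

**Lemma 3.** *A pair $(H,\Psi)$ is the response of a decentralized target output controller if and only if it lies in $\mathcal O$ and each equation*

$$
T_iK_i=\Psi_i,\qquad i\in[k], \tag{7}
$$

*has a proper solution. Minimal realizations of any such solutions form such a controller.*

*Proof.* Let $(A_c,B_c,C_c,D_c)$ realize $K$, and let $A_{\rm cl}$ be the closed-loop matrix. Block elimination gives

$$
(F,0)(sI-A_{\rm cl})^{-1}=(H_K,H^c),\qquad H^c=H_KBC_c(sI-A_c)^{-1}. \tag{8}
$$

The controller is a target output controller exactly when (8) is stable. In that case $\Psi_K=H^cB_c+H_KBD_c$ is stable, and (2) gives (3) and (7).

Conversely, (3) and (7) give $H(sI-A-BKC)=F$, so $(H,\Psi)=(H_K,\Psi_K)$. Also

$$
H^c\,(sI-A_c,\ B_c)=(HBC_c,\ \Psi-HBD_c)
$$

is stable. For a controllable realization, $(sI-A_c,\ B_c)$ has a polynomial right inverse. Hence $H^c$ has no unstable pole. ∎

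**Remark 1.** The estimate $\hat z=\sum_i(T_iu_i-\Psi_iy_i)$ is a sum of terms, each known to one station. By (7), every station holds its own term at zero. The target then equals the estimation error, although no station computes the estimate.

### B. The Cut Condition

For a nonempty set $S$ of stations define

$$
P_S(s)=\begin{pmatrix}sI-A&B_S\\C_{S^c}&0\\F&0\end{pmatrix},\qquad c_S=\operatorname{rk}P_S-n.
$$

The *cut rank* $c_S$ is the rank of the transfer matrix from $u_S$ to $(y_{S^c},z)$. The *cut condition* is

$$
c_S\ge r\quad\text{for every nonempty }S\subseteq[k]. \tag{9}
$$

The case $e=0$ of the next lemma is a max-flow min-cut statement of the type in [18]. Section V needs $e=1$.

**Lemma 4.** *Let $\lambda\in\mathbb C$ and $e\ge0$. Suppose that $\operatorname{rk}P_{[k]}(\lambda)=n+r$ and that $\operatorname{rk}P_S(\lambda)\ge n+r+e$ for every nonempty $S\ne[k]$. Then the gains $K\in\mathcal K$ with $\Delta_\lambda(K)\neq0$ for which some $F(\lambda I-A-BKC)^{-1}B_i$ has rank below $r$ form a set of codimension at least $e+1$.*

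*Proof.* For such a gain, choose a row $\zeta\ne0$ such that $\xi=\zeta F(\lambda I-A-BKC)^{-1}$ satisfies $\xi B_i=0$. Let $S=\{j:\xi B_j=0\}$, and put $\eta_j=\xi B_jK_j$ for $j\notin S$. Then $(\xi,-\eta,-\zeta)$ is a nonzero left null vector of $P_S(\lambda)$. Thus $S\ne[k]$.

Put $q=\sum_{j\notin S}p_j$. Up to scaling, the left null vectors of $P_S(\lambda)$ form a set of dimension at most $q-e-1$. For each of them with $\xi B_j\neq0$ for all $j\notin S$, the equations $\xi B_jK_j=\eta_j$ impose $q$ independent linear conditions on $K$. The gains that arise from this $S$ therefore have codimension at least $e+1$. There are finitely many $S$. ∎

**Theorem 1 (Existence).** *Under the cut condition (9), a decentralized target output controller exists if and only if $(A,C,F)$ is functionally detectable.*

*Proof.* Necessity follows from Lemmas 2 and 3.

For sufficiency, apply Lemma 4 with $e=0$ at a generic $\lambda$. It gives a real $K^*\in\mathcal K$ for which every $T_i^*=H_{K^*}B_i$ has a rational right inverse $R_i$. Choose $D$ so that all $s^{-D}R_i$ are strictly proper.

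By Lemma 2 there is $(H,\Psi)\in\mathcal O$ with $\Psi-\Psi_{K^*}=O(s^{-D})$. The pair $(H_{K^*},\Psi_{K^*})$ satisfies (4), whether or not it is stable. Hence $T_i-T_i^*=O(s^{-D})$. It follows that $T_iR_i=I+O(s^{-1})$ and $\Psi_i-T_iK_i^*=O(s^{-D})$. Therefore

$$
K_i=K_i^*+R_i(T_iR_i)^{-1}(\Psi_i-T_iK_i^*) \tag{10}
$$

is proper and solves (7). Lemma 3 completes the proof. ∎

Functional detectability is necessary even for a centralized nonlinear controller, because initial states that differ by an element of $\mathcal N$ give the same measurements. Under (9), decentralization therefore does not restrict the attainable rate of the target.

The controller (10) may create unstable modes that are hidden from $z$. All of these can be removed except the fixed modes.

**Lemma 5.** *If a plant has a decentralized target output controller, then it has one for which every unstable closed-loop eigenvalue is a fixed mode.*

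*Proof.* After augmenting the plant as in Lemma 1, we may assume that the given controller $K$ is constant. Put $A_K=A+BKC$. Let $\chi$ be a real monic polynomial whose roots are the unstable fixed modes of (1). Put $\varphi=(\chi/s^{\deg\chi})^\nu$, where $\nu$ exceeds the size of $A_K$.

Consider the plant $(A_K,B,C)$ with the filter $\varphi$ at every input. If $\lambda$ is unstable and $\chi(\lambda)\ne0$, then $K+\varphi(\lambda)Q$ ranges over $\mathcal K$ as $Q$ does. So $\lambda$ is not a fixed mode of the filtered plant.

Apply Lemma 1 to the filtered plant to obtain $Q(s)$. With the controller $K+\varphi Q$, every unstable closed-loop eigenvalue $\lambda$ is a root of $\chi$ and is not an eigenvalue of the state matrix of $\varphi Q$. Moreover,

$$
H_{K+\varphi Q}=H_K\big(I-\varphi BQC(sI-A_K)^{-1}\big)^{-1}.
$$

The matrix in parentheses equals $I$ at $s=\lambda$. Hence neither block of (8) has a pole at $\lambda$. ∎

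Now form a graph on $\{0,1,\dots,k\}$, and put $C_0=F$. For $i\in[k]$ and $j\ne i$, draw an arc $i\to j$ if $G_{ji}\ne0$. Its length is the least $\ell\ge1$ with $C_jA^{\ell-1}B_i\neq0$. Let $d_i$ be the distance from $i$ to $0$, and call station $i$ *connected* if $d_i<\infty$.

For any decentralized controller, (4) and (7) give $T=\sum_{\ell\ge0}G_0(KG)^\ell$ as a series in $s^{-1}$. Each term of block $i$ is a sum over walks from $i$ to $0$, possibly with loops. Thus

$$
T_i=O(s^{-d_i}),\qquad \Psi_i=O(s^{-d_i}), \tag{11}
$$

and both blocks vanish if $d_i=\infty$.

**Corollary 1 (One Target).** *Let $r=1$, and let $\mathcal C$ be the set of connected stations. A decentralized target output controller exists if and only if $(A,C_{\mathcal C},F)$ is functionally detectable.*

*Proof.* By (11), every target response has $\Psi_i=0$ for $i\notin\mathcal C$. Lemmas 2 and 3 then give necessity. For sufficiency, switch off the stations outside $\mathcal C$. If none remains, the condition says that the open-loop target decays. Otherwise every nonempty set of remaining stations has an outgoing arc, so (9) holds and Theorem 1 applies. ∎

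### C. Sharpness of the Cut Condition

**Theorem 2.** *Let $(A,C,F)$ be functionally detectable, and suppose that (9) fails. Then there is a functionally detectable plant with the same $G$ and $G_0$ that has no decentralized target output controller.*

*Proof.* Let $c_S<r$. For any decentralized controller put $Y=G_{0S}+\Psi_{S^c}G_{S^cS}$. Equations (4) and (7) give $T_S(I-K_SG_{SS})=Y$ and $\Psi_S=T_SK_S$. Hence

$$
\operatorname{rk}(Y,\ \Psi_S)=\operatorname{rk}Y\le c_S. \tag{12}
$$

Choose a real $\lambda>1$, not an eigenvalue of $A$, at which $P_S$ has its normal rank. By (6), there is a real matrix $\Psi^*$ such that $G_{0S}(\lambda)+\Psi^*_{S^c}G_{S^cS}(\lambda)$ has rank $c_S$ and $\Psi^*_S$ has a column outside its range.

Adjoin a state $\omega\in\mathbb R^p$ with $\omega(t+1)=\lambda\omega(t)$, and set $y=Cx+\omega$ and $z=Fx-\Psi^*\omega$. The new mode is observable, so functional detectability is preserved. The columns of (3) that belong to $\omega$ force $\Psi(\lambda)=\Psi^*$. This contradicts (12). ∎

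If $\operatorname{rk}G_0=r$, the new plant does have a centralized target output controller, by Theorem 1 with $k=1$.

The next theorem places no bound on controller order. In this respect it differs from the hardness results for static output feedback [21], [22].

**Theorem 3 (Two Targets).** *For $r=2$ and integer plant matrices, deciding whether a decentralized target output controller exists is $\exists\mathbb R$-hard, and hence NP-hard. This holds even for stabilizable and detectable plants with single-input stations, $\operatorname{rk}G_0=2$, and $c_S\ge1$ for every nonempty $S$.*

*Proof.* It is $\exists\mathbb R$-complete to decide whether a system

$$
\textstyle\sum_{i,j}q_{\ell ij}\alpha_i\alpha_j+\sum_jq_{\ell j}\alpha_j+q_{\ell0}=0,\qquad \ell=1,\dots,M, \tag{13}
$$

with integer coefficients has a solution $\alpha\in\mathbb R^N$ [23]. Take stations $1,\dots,N,a,b,c$, and define vectors in $\mathbb R^2$ by

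$$
t_i=e_1+\alpha_ie_2,\qquad t_a=e_1,\qquad t_b=e_2,\qquad t_c=e_1+e_2.
$$

Consider the following vector equations for all $i,j,\ell$. Each equation has its own new unknown $\sigma$.

$$
\begin{aligned}
\alpha_jt_b-\beta_jt_c+\sigma t_a&=0,\\
g_{ij}t_i-\beta_jt_c+\sigma t_b&=0,\\
\textstyle\sum_{i,j}q_{\ell ij}g_{ij}t_i+\sum_jq_{\ell j}\alpha_jt_b+\sigma t_a+q_{\ell0}e_2&=0.
\end{aligned}\tag{14}
$$

Eliminating the unknowns $\sigma$ leaves $g_{ij}=\beta_j=\alpha_j$ and (13).

Each unknown multiplies the vector of exactly one station. Give that station a scalar sensor labeled by the unknown, and let the product be the corresponding column of a matrix $\Psi^0$. Then (14) reads $\Psi^0E+E_0=0$ with integer matrices $E,E_0$. The unknowns $\sigma$ give $E$ full column rank.

Let $\Gamma=(e_1,\dots,e_1,t_a,t_b,t_c)$. Let $\Pi$ have entry $1$ in the row of sensor $\alpha_j$ and the column of station $j$, for each $j$, and zeros elsewhere. The columns of $\Gamma+\Psi^0\Pi$ are then the vectors $t_1,\dots,t_N,t_a,t_b,t_c$. Define the plant

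$$
x(t+1)=u(t),\quad \omega(t+1)=\omega(t)+u'(t),\quad y=\Pi x+E\omega,\quad z=\Gamma x+E_0\omega.
$$

Each component of $u'$ belongs to a further station. Finally, give every station one more sensor, which reads the sum of all inputs through the filter $(s-1)/s^2$.

The eigenvalue $1$ is controllable and observable, and all other eigenvalues are zero. Every $G_{ji}$ is nonzero, and $\operatorname{rk}G_0=2$. The construction takes polynomial time.

Suppose that (14) has a solution. Use the value of each unknown as the constant gain of its sensor, and set all other gains to zero. Then $\omega$ is constant, and $z(t)=(\Psi^0E+E_0)\omega=0$ for $t\ge2$.

Conversely, let $(H,\Psi)$ be the response of a decentralized target output controller. Let $\Psi^0$ consist of the columns of $\Psi(1)$ for the labeled sensors. Equation (3) at $s=1$ gives $\Psi^0E+E_0=0$. The added filter vanishes at $s=1$, so by (4) the vectors $T_i(1)$ of the original stations are the columns of $\Gamma+\Psi^0\Pi$.

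By (7), each $(T_i(1),\Psi_i(1))$ has rank at most one. For $i=a,b,c$ we have $T_i(1)=t_i$, so the columns of $\Psi^0$ for these stations are multiples of $t_i$. This defines the real numbers $\alpha_j$ and gives $T_j(1)=t_j\neq0$. The columns for station $j$ are then multiples of $t_j$. The multipliers solve (14). ∎

### D. Existence Tests from Data

Let $\mathcal H_\ell(\cdot)$ be the block Hankel matrix of a recorded signal, with $\ell$ block rows and $N$ columns. Put $X_0=(x(0),\dots,x(N-1))$ and $Z_n=(z(n),\dots,z(n+N-1))$. We use the excitation assumption of [2]. The state need not be recorded.

**Assumption 1.** The data are noise-free, and $\binom{\mathcal H_{n+1}(u)}{X_0}$ has full row rank.

**Corollary 2.** *Under Assumption 1, with $\omega_S=(u_{S^c},y_{S^c},z)$,*

$$
c_S=\operatorname{rk}\mathcal H_{n+1}(\omega_S)-\operatorname{rk}\mathcal H_n(\omega_S)-\textstyle\sum_{j\notin S}m_j .
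$$

*If (9) holds, decentralized target output controllers exist for every rate $\gamma$ if and only if*

$$
\operatorname{rk}\begin{pmatrix}\mathcal H_{n+1}(u,y)\\Z_n\end{pmatrix}=\operatorname{rk}\mathcal H_{n+1}(u,y). \tag{15}
$$

*For $r=1$, this test is valid without (9) once the measurements of all sets $S$ with $c_S=0$ are omitted.*

*Proof.* By Assumption 1, the data span all trajectories of length $n+1$. Let $O_\ell$ and $\mathcal T_\ell$ be the $\ell$-step observability and Toeplitz matrices from $u_S$ to $(y_{S^c},z)$. Put $\mathcal V_\ell=\{x:O_\ell x\in\operatorname{im}\mathcal T_\ell\}$. For $\ell\le n+1$,

$$
\operatorname{rk}\mathcal H_\ell(\omega_S)=\ell\textstyle\sum_{j\notin S}m_j+\operatorname{rk}\mathcal T_\ell+n-\dim\mathcal V_\ell .
$$

The first claim follows from the standard facts $\mathcal V_{n+1}=\mathcal V_n$ and $\operatorname{rk}\mathcal T_{n+1}-\operatorname{rk}\mathcal T_n=c_S$ [24].

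Condition (15) says that $FA^n$ vanishes on the unobservable subspace of $(A,C)$. This is functional detectability for every $\gamma$, so Theorem 1 applies. The union of the sets with $c_S=0$ is the set of stations that are not connected, so the last claim follows from Corollary 1. ∎

## IV. Optimal Design

Stations that are not connected have no effect on $z$. We remove them, so that all $d_i$ are finite. Put $D=\max_id_i$ and

$$
\mathcal O_d=\{(H,\Psi)\in\mathcal O:\ \Psi_i=O(s^{-d_i})\text{ for all }i\}.
$$

This affine set consists of the functional observers that receive $y_i$ with delay $d_i$.

**Assumption 2.** For each $i$, the matrix obtained by stacking $FA^{d_i-1}B_i$ and all $C_jA^{d_i-d_j-1}B_i$ with $d_j<d_i$ has rank at least $r$.

**Remark 2.** Assumption 2 holds for every plant when $r=1$, because the first arc of a shortest path from $i$ to $0$ gives a nonzero block. For general $r$ it holds, with all $d_i=1$, when every $FB_i$ has rank $r$.

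**Theorem 4 (Convex Design).** *Let $(A,C,F)$ be functionally detectable, and let Assumption 2 hold. The responses of decentralized target output controllers form a dense subset of $\mathcal O_d$ in the $H_\infty$ norm. Hence any cost $J(H,\Psi)$ that is continuous in this norm has the same infimum over these controllers as over the affine set $\mathcal O_d$.*

*Proof.* The inclusion follows from Lemma 3 and (11).

Let $(H,\Psi)\in\mathcal O_d$, and let $X_j$ be the coefficient of $s^{-d_j}$ in $\Psi_j$. The triangle inequality for distances gives $G_{0i}=O(s^{-d_i})$ and $G_{ji}=O(s^{-(d_i-d_j)})$. Since $G$ is strictly proper, (4) yields $T_i=s^{-d_i}(\tau_i+O(s^{-1}))$, where

$$
\tau_i=FA^{d_i-1}B_i+\sum_{j:\,d_j<d_i}X_jC_jA^{d_i-d_j-1}B_i .
$$

If every $\tau_i$ has rank $r$, then

$$
K_i=\tau_i^\top\big(T_i\tau_i^\top\big)^{-1}\Psi_i \tag{16}
$$

is proper and solves (7). In this case Lemma 3 shows that $(H,\Psi)$ is attained exactly.

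By Assumption 2 and (6), all $\tau_i$ have rank $r$ for generic $X_1,\dots,X_k$. By Lemma 2, some $(H^*,\Psi^*)\in\mathcal O_d$ has such leading coefficients. Along the line

$$
(1-\varepsilon)(H,\Psi)+\varepsilon(H^*,\Psi^*) \tag{17}
$$

the matrices $\tau_i$ are affine in $\varepsilon$ and have rank $r$ at $\varepsilon=1$. They therefore have rank $r$ for all but finitely many $\varepsilon$. ∎

Thus weighted $H_2$ and $H_\infty$ design for the target reduces to a convex problem in the parameter $\Theta$ of (5), with finitely many linear constraints. In the Gaussian case the value is explicit, and nonlinear strategies cannot improve it.

Let $\gamma=1$. Let $x(0)$, $w(t)$ and $v(t)$ be independent zero-mean Gaussian vectors, where $w(t)$ and $v(t)$ have constant covariances $W\succ0$ and $V\succ0$. Denote by $y^0,z^0$ the signals obtained with $u=0$, and let $\mathcal F_t$ be generated by $\{y_i^0(\theta):\theta\le t-d_i,\ i\in[k]\}$.

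**Theorem 5 (Minimum Target Variance).** *In this Gaussian setting, under the assumptions of Theorem 4, the limit*

$$
\sigma^2=\lim_{t\to\infty}\mathbb E\,\big|z^0(t)-\mathbb E[z^0(t)\mid\mathcal F_t]\big|^2
$$

*exists. Every strategy in which $u_i(t)$ is a measurable function of $t,y_i(0),\dots,y_i(t)$ satisfies $\liminf_t\mathbb E|z(t)|^2\ge\sigma^2$. For every $\varepsilon>0$, some decentralized LTI target output controller gives $\lim_t\mathbb E|z(t)|^2\le\sigma^2+\varepsilon$.*

*Proof.* Fix $t$. We show by induction on $\theta$ that $y_i(\theta)$ and $u_i(\theta)$ are $\mathcal F_t$-measurable whenever $\theta\le t-d_i$. We have

$$
y_i(\theta)=y_i^0(\theta)+\sum_j\sum_{\ell=1}^{\theta}C_iA^{\ell-1}B_j\,u_j(\theta-\ell).
$$

A nonzero coefficient implies $d_j\le d_i+\ell$, so that $\theta-\ell\le t-d_j$. This proves the induction step.

Similarly, $z(t)-z^0(t)$ involves only inputs $u_j(\theta)$ with $\theta\le t-d_j$, so it is $\mathcal F_t$-measurable. Hence $\mathbb E|z(t)|^2$ is at least the mean square error of $\mathbb E[z^0(t)\mid\mathcal F_t]$.

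To compute this conditional mean, factor out $\mathcal N$ and run the Kalman predictor with all sensors through time $t-D$. Then perform $D-1$ further Kalman steps, using sensor $i$ only through time $t-d_i$. By detectability and $W,V\succ0$, the predictor covariance converges and the limiting error dynamics are stable [25]. The gains of the further steps depend continuously on that covariance. Thus $\sigma^2$ exists.

The limiting estimator has the form $\hat z=-\Psi y^0$ with $\Psi_i=O(s^{-d_i})$. Its error is $Hw+\Psi v$, with $H$ given by (4). This error is a linear function of the predictor error and finitely many noise samples, so $H$ and $\Psi$ are stable. Therefore $(H,\Psi)\in\mathcal O_d$, and

$$
\|HW^{1/2}\|_2^2+\|\Psi V^{1/2}\|_2^2=\sigma^2 .
$$

Apply Theorem 4 to this cost. The effect of initial states on $z$ decays by Definition 1. ∎

**Remark 3.** For $r=1$, Theorem 5 places no restriction on how the stations interact through the plant. In Witsenhausen's example [10], by contrast, the cost is a sum of two squares and each station has one input. The infima above need not be attained, and the gains (16) may grow as $\varepsilon\to0$ in (17).

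## V. Internally Stabilizing Target Output Controllers

When $m_i>r$, equation (7) leaves part of $K_i$ free. We use this freedom to stabilize the loop while keeping the target response fixed. The rate $\gamma\in(0,1]$ is again arbitrary.

**Assumption 3.** There are $k\ge2$ stations, no fixed mode is unstable, and

$$
\operatorname{rk}P_S(\lambda)\ge n+r\quad\text{for all unstable }\lambda\text{ and all nonempty }S, \tag{18}
$$

$$
c_S\ge r+1\quad\text{for all nonempty }S\neq[k]. \tag{19}
$$

**Theorem 6 (Internal Stability at No Cost).** *Under Assumptions 2 and 3, the responses of internally stabilizing decentralized controllers are dense in $\mathcal O_d$ in the $H_\infty$ norm. In particular, the infima in Theorems 4 and 5 do not change when internal stability is required.*

Unobservable modes are fixed modes, so $\mathcal N=0$ and $A_L$ is stable. For $\lambda\notin\operatorname{eig}(A_L)$ and a constant $\Theta\in\mathbb C^{r\times p}$, define $H$, $\Psi$ and $T_i=HB_i$ by (5) at $s=\lambda$. Call $(\lambda,\Theta)$ *good* if every $T_i$ has rank $r$ and some $K\in\mathcal K$ satisfies (7) and $\Delta_\lambda(K)\ne0$. Let $\mathcal B$ be the set of pairs that are not good, and let $\mathcal B_\lambda$ be its fiber over $\lambda$.

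The proof rests on showing that $\mathcal B$ is small enough for the graph of a slightly perturbed parameter $\Theta(s)$ to miss it.

**Lemma 6.** *Under Assumption 3, $\mathcal B$ is Zariski closed in $(\mathbb C\setminus\operatorname{eig}(A_L))\times\mathbb C^{r\times p}$. The fiber $\mathcal B_\lambda$ has codimension at least one for every unstable $\lambda$, and at least two for all but finitely many $\lambda$.*

*Proof.* At a good pair, take a gain $K^*$ as in the definition and constant right inverses $R_i$ of the $T_i$. Formula (10) extends $K^*$ to a solution of (7) that is rational in $(\lambda,\Theta)$. All pairs at which $\det(T_iR_i)\ne0$ for every $i$ and $\Delta_\lambda(K)\ne0$ are good. Hence the good set is Zariski open.

Fix $\lambda$. On $\mathcal U=\{K\in\mathcal K:\Delta_\lambda(K)\ne0\}$ define

$$
H=F(\lambda I-A-BKC)^{-1},\qquad \vartheta(K)=H(BK-L).
$$

Let $\Omega\subseteq\mathcal U$ be the set on which all $HB_i$ have rank $r$. By (2), (5) and (7), the good values of $\Theta$ are exactly the elements of $\vartheta(\Omega)$.

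If $\lambda$ is unstable, then $\mathcal U\neq\emptyset$ because $\lambda$ is not a fixed mode. Lemma 4 and (18) give $\Omega\ne\emptyset$. This proves the claim on codimension one.

Now let $\lambda\notin\operatorname{eig}(A)\cup\operatorname{eig}(A_L)$ be a point at which every $P_S$ has its normal rank. This excludes finitely many values. By (19) and Lemma 4 with $e=1$, the set $\mathcal U\setminus\Omega$ has codimension at least two.

Suppose that $\mathcal B_\lambda$ contains a hypersurface $\{h=0\}$, where $h$ is a nonconstant polynomial. The regular function $f=h\circ\vartheta$ on $\mathcal U$ has no zero in $\Omega$. A nonempty zero set of $f$ would have codimension one. Hence $f$ has no zero in $\mathcal U$. We show that this forces $f$ to be constant.

Fix a station $i$, and put $\hat G_i=C_i(\lambda I-A-BKC)^{-1}B_i$. Vary $K_i$ along a line $K_i+\mu\,ab$, where $a$ is a column and $b$ is a row. The derivative of $f$ along this line vanishes in two cases.

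- If $HB_ia=0$, then $H$ and $HBK$ do not change along the line. So $\vartheta$ and $f$ do not change.
- If $b\hat G_ia=0$, then $\Delta_\lambda$ is constant along the line, by the matrix determinant lemma. So $f$ restricts to a polynomial in $\mu$ with no complex zero, which is constant.

Next we show that these directions span all variations of $K_i$ at a generic $K$. The matrix $P_{[k]}(\lambda)$ has full row rank $n+r$. After appending the rows $(C_i,0)$, it contains $P_{[k]\setminus\{i\}}(\lambda)$ as a submatrix, so its rank increases by (19). Hence some single row $c$ of $C_i$ increases the rank.

Lemma 4 with $e=0$ therefore applies to the $r+1$ targets $\binom Fc$. For generic $K$ it gives a column $a_0$ with

$$
HB_ia_0=0,\qquad \hat G_ia_0\ne0 .
$$

If $b\hat G_ia_0\ne0$, then every column $a$ is a multiple of $a_0$ plus a column $a'$ with $b\hat G_ia'=0$. So the derivative of $f$ vanishes in the direction $ab$. Such directions span $\mathbb C^{m_i\times p_i}$.

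This holds for every $i$, so $df=0$ and $f$ is constant. Then $h$ is constant on the nonempty open set $\vartheta(\Omega)$, a contradiction. ∎

*Proof of Theorem 6.* By the proof of Theorem 4, it suffices to approximate an element of $\mathcal O_d$ for which all $\tau_i$ have rank $r$. Let $\Theta(s)$ be its parameter. Replacing it by $\Theta(s)+s^{-D-1}X$, with $X$ constant and real, preserves the $\tau_i$ and membership in $\mathcal O_d$.

Remove from $\mathcal B$ the fibers over $0$, over the poles of $\Theta$, and over the points where $\mathcal B_\lambda=\mathbb C^{r\times p}$. These are finitely many stable points. By Lemma 6, the rest of $\mathcal B$ has dimension at most $rp-1$. Its image under

$$
(\lambda,\Theta')\mapsto\lambda^{D+1}\big(\Theta'-\Theta(\lambda)\big)
$$

therefore lies in a proper algebraic subset of $\mathbb C^{r\times p}$. Choose an arbitrarily small real $X$ outside this subset. After this perturbation, $(\lambda,\Theta(\lambda))$ is good for every unstable $\lambda$. We show that the perturbed pair $(H,\Psi)$ is attained by an internally stabilizing controller.

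The stable matrix $s^{d_i}T_i$ has full row rank at every unstable point and at infinity. Stable rational functions form a principal ideal domain [26]. So there is a stable matrix $(R_i,N_i)$ with a stable inverse such that

$$
s^{d_i}T_i\,(R_i,N_i)=(I,0).
$$

For every proper $Q_i$, the controller

$$
K_i=R_i\,s^{d_i}\Psi_i+N_iQ_i \tag{20}
$$

solves (7), and thus has the target response $(H,\Psi)$.

Attach stable realizations of $R_is^{d_i}\Psi_i$ and $N_i$ to the plant, and regard $Q=\operatorname{diag}(Q_i)$ as the new controller. For constant $Q$, an unstable $\lambda$ is a closed-loop eigenvalue exactly when $\Delta_\lambda(K(\lambda))=0$. As $Q$ ranges over constant complex block-diagonal matrices, $K(\lambda)$ ranges over all solutions of (7) at $\lambda$. Since $(\lambda,\Theta(\lambda))$ is good, one of these solutions has $\Delta_\lambda\ne0$.

The new plant therefore has no unstable fixed mode. Lemma 1 provides an internally stabilizing $Q(s)$. ∎

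**Corollary 3.** *Let $k\ge2$, $n\ge r+1$, and $m_i\ge r+1$ for all $i$. For generic $(A,B,C,F)$, the response of every centralized LTI target output controller is an $H_\infty$ limit of responses of internally stabilizing decentralized controllers.*

*Proof.* Generically every $FB_i$ has rank $r$. Then Assumption 2 holds and $\mathcal O_d=\mathcal O$, which contains all centralized responses by Lemma 3. Generically $(A,B_1,C_1)$ is minimal, so there is no fixed mode.

For $S\ne[k]$, the matrix $P_S$ contains the system matrix of a square system with $r+1$ inputs, whose outputs are $z$ and one measurement from $S^c$. Generically this system is invertible and has only simple zeros. Its system matrix thus has normal rank $n+r+1$ and rank at least $n+r$ everywhere.

For $S=[k]$, the system has more inputs than outputs, so generically it is right invertible and has no zeros. Hence Assumption 3 holds, and Theorem 6 applies. ∎

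Under Assumptions 2 and 3, the proofs give the following design procedure.

1. Compute the delays $d_i$, and minimize the cost over $\mathcal O_d$ to the desired accuracy.
2. Perturb the result by (17), and then add $s^{-D-1}X$ to $\Theta$, with $\varepsilon$ and $X$ small and generic.
3. Compute $R_i$ and $N_i$ for each station.
4. Choose a stabilizing decentralized $Q$ in (20). This choice does not affect the target response.

## VI. Examples

*Case 1: A fixed mode that does not limit the target.* For real $\mu\ne0$, let

$$
A=\begin{pmatrix}\mu&0&0\\0&0&0\\0&1&0\end{pmatrix},\quad B_1=e_1,\quad B_2=e_2,\quad C_1=(0,1,-\mu),\quad C_2=F=(1,0,0).
$$

The plant is controllable and observable. Constant gains give the characteristic polynomial $(s-\mu)(s^2-K_1K_2)$. So $\mu$ is a fixed mode, and it is the open-loop mode of the target itself. The delays are $d_1=1$ and $d_2=2$. The pair

$$
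H=\Big(\frac{s+\mu}{s^2},\ \frac{s-\mu}{s^3},\ -\frac{\mu}{s^2}\Big),\qquad \Psi=\Big(\frac1s,\ -\frac{\mu^2}{s^2}\Big)
$$

lies in $\mathcal O_d$ for every $\gamma$, and (7) gives

$$
K_1=\frac{s}{s+\mu},\qquad K_2=-\frac{\mu^2s}{s-\mu}.
$$

The closed-loop characteristic polynomial is $s^4(s-\mu)$. By Lemma 3, $z(t)=0$ for $t\ge4$ from every initial state.

For $\mu=0.99$, the closed loop is asymptotically stable, and the slow fixed mode is absent from the target. For $\mu=2$, no decentralized LTI controller stabilizes the plant. The target still vanishes, while $u_2$ generally diverges. Such a cancellation requires an exact model.

*Case 2: Condition (19) cannot be dropped.* Let $\gamma=1$, $A=0_{2\times2}$, $B=I$, $C_1=(0,1)$, $C_2=(1,0)$ and $F=(1,1)$. All cut ranks equal $1$, and every hypothesis of Theorem 6 holds except (19). Equation (7) forces $K_1=s\Psi_1/(1+\Psi_2)$ and $K_2=s\Psi_2/(1+\Psi_1)$. The loop sensitivity is therefore

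$$
\frac1{1-K_1K_2/s^2}=\frac{(1+\Psi_1)(1+\Psi_2)}{1+\Psi_1+\Psi_2}.
$$

For $\Psi_1=\Psi_2=1/s$, it has a pole at $s=-2$. By Rouché's theorem, an unstable pole persists under small $H_\infty$ perturbations of $\Psi$. This element of $\mathcal O_d$ is thus not a limit of internally stable responses.

## VII. Conclusion

For a single target, the existence of a decentralized target output controller and its best target performance are determined by a functional observer problem with delayed measurements. The same holds for several targets under the stated rank conditions. Under Assumption 3 as well, internal stability does not change the optimal value. For two targets without a rank condition, even existence is $\exists\mathbb R$-hard.

The results do not bound the control effort or address model errors. How the effort must grow as the optimal target performance is approached remains open.
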